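\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Scalar Sufficiency under Changing Noise:\\
Linear Filters, Mode Energies, and Exact Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can one number, computed without knowing the noise level, replace a
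noisy record for the purpose of inferring its regime? We answer this question
for two arbitrary probability laws on $\R^r$ observed in white Gaussian
noise. No density, moment or tail condition is imposed, and the decoder may
depend on the noise variance in any way. A locally Lipschitz score that is
sufficient over an interval of variances exists exactly when the laws belong
to one of four families. The score can then be taken to be a linear filter,
the energy in a subspace, a positively weighted sum of energies, or the
difference of the energies in two subspaces. Equivalently, we classify the
pairs of probability measures whose heat flows have a quotient with
stationary level sets. We deduce when temperature scaling is exact, and show
that the temperature must be a polynomial of degree one or two in the noise
variance. A random signal has a detector that is optimal against pure noise
at every signal-to-noise ratio only if the matched filter or the energy
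detector is one. Outside the four families, the cost of using one ranking at
two generic noise levels is bounded below uniformly over all measurable
scores.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many inference procedures reduce a record to a single score and account for
measurement quality afterwards. A matched filter or an energy detector is
built once, and only its threshold follows the noise level \cite{kay}. A
classifier is trained once, and its logit is later divided by a fitted
temperature \cite{guo}. Such a design loses nothing only if the same score
is sufficient at every quality.

Hamzi and Owhadi \cite{ho} ask, in their work on stochastic kernel mode
decomposition, whether a fixed summary of mode coordinates can stay
sufficient as the noise changes. For Gaussian regimes they settle this for
coordinate energies and for quadratic features with a linear decoder
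\cite[Theorems 4.1 and 4.4]{ho}. They also find a binary example in which the
single product $z_1z_2$, divided by a quality-dependent temperature, gives
the exact log odds at every level of white noise, and a three-regime example
in which affine recalibration fails \cite[Propositions 7.1 and 7.2]{ho}.
Non-Gaussian laws are left for future work. These results do not say what
else can occur when the laws, the score and the decoder are all free.

\subsection{The research question and contributions}

We ask for all pairs of laws that admit a scalar score which is sufficient
throughout a range of white-noise levels, and for all such scores. The answer
is a short list. Quadratic structure is a conclusion: up to a local change of
scale, the score is linear or is a signed weighted sum of coordinate energies
in some orthonormal basis.

\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{A complete classification
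(Sections~\ref{sec:model}--\ref{sec:laws}).}
Theorem~\ref{thm:main} gives four families, in every dimension and for
arbitrary Borel laws. Two come from independence and rotational symmetry.
The other two are exceptional, and one of these contains the binary example
of \cite{ho}.
\item \textbf{Exact calibration (Section~\ref{sec:calibration}).}
Theorem~\ref{thm:temperature} shows that a finite bank of arbitrary features
with a quality-dependent linear decoder is exact only when the log odds have
degree at most two. It identifies every pair for which a temperature and an
offset are enough. Corollary~\ref{cor:three} treats more than two regimes.
\item \textbf{Ranking and detection (Section~\ref{sec:ranking}).}
Corollary~\ref{cor:gap} gives a positive loss, uniform over all measurable
scores, for pairs outside the list. Corollary~\ref{cor:detection} is a
converse to the classical optimality of the matched filter and the energy
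detector.
\end{enumerate}

\subsection{Relation to existing results}

At a fixed quality, Atoui and Cohen \cite{ac} determine when one prescribed
score, the Mahalanobis distance, is sufficient for two elliptical laws.
Rigidity across noise levels is known for estimation. Gaussian laws are
characterized by linearity of the optimal estimator at two signal-to-noise
ratios \cite{avr}, and by the existence of one penalty that reproduces
posterior means at different noise levels \cite{liu}. Here the score is
unknown, and most of the admissible laws are not Gaussian.

The closest analytic work concerns the Matzoh ball soup problem. Following
Alessandrini \cite{al} and Sakaguchi \cite{sa}, Magnanini and Marini
\cite{mm} prove that a solution of the heat equation with stationary level
sets is isoparametric or separates in space and time. We borrow their
division into two cases, and their elliptic equation reappears in
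Lemma~\ref{lem:entire}. A likelihood ratio, however, solves a heat equation
with an unknown drift that depends on space and time, so their elimination
argument does not apply. Most of our proof deals with this drift by
continuation to $\CC^r$. The use of the Schwarzian derivative is modeled on
Nevanlinna's theory of locally univalent meromorphic functions \cite{ne}, and
one growth estimate follows the idea of Clunie's lemma \cite{cl}. We also use
the argument of Brelot and Choquet on divisors of harmonic polynomials
\cite{bc} and Davis's description of differences of projections \cite{da}.
The forms of these four tools that we need are proved below.

\subsection{Organization}

Part~\ref{part:theory} states the classification in Section~\ref{sec:model}.
Section~\ref{sec:levels} turns sufficiency into a condition on level sets and
treats the case in which these sets are equidistant.
Section~\ref{sec:rigidity} reduces the other case to two possible decoders,
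and Section~\ref{sec:laws} finds the corresponding laws.
Part~\ref{part:applications} gives the applications.
Section~\ref{sec:discussion} examines the hypotheses.

\part{Theory}\label{part:theory}

\section{Scores that remain sufficient}\label{sec:model}

\subsection{Observation model}

Let $\mu_0\ne\mu_1$ be Borel probability measures on $\R^r$. In regime $k$
one observes $Z=A+\sqrt t\,\xi$, where $A\sim\mu_k$ and $\xi\sim\N(0,I_r)$
are independent. Noise of covariance $tR$ with a fixed $R\succ0$ reduces to
this model by whitening. Write $\gamma_t$ for the centered Gaussian density
with covariance $tI$. The \emph{noisy densities} and their likelihood ratio
are
\[
 u_k(\cdot,t)=\mu_k*\gamma_t,\qquad L_t=u_1(\cdot,t)/u_0(\cdot,t).
\]

\begin{definition}[Sufficient and optimal scores]
A score is a Borel function $S:\R^r\to\R$. It is \emph{sufficient at $t$} if
$L_t=\Phi_t(S)$ almost everywhere for some Borel decoder $\Phi_t$. It is
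\emph{optimal at $t$} if $\Phi_t$ can be chosen nondecreasing.
\end{definition}

For positive priors, sufficiency says that $S(Z)$ and $Z$ give the same
regime posterior. An optimal score gives Neyman--Pearson tests by
thresholding. Throughout, $\mathcal I\subset(0,\infty)$ is any set with an
accumulation point in $(0,\infty)$, for example a short interval.

\subsection{The four families}

Let $P\ne Q$ be orthogonal projections, $\alpha\ge0$ and $\delta>0$. Call two
probability laws $(\nu_0,\nu_1)$ a \emph{projection pair} if, for all $t>0$,
\begin{equation}\label{eq:pair}
 \log\frac{\nu_1*\gamma_t}{\nu_0*\gamma_t}(z)
 =\frac{\delta\,(|Pz|^2-|Qz|^2)}{2(t+\alpha)(t+\alpha+\delta)}
  -\frac{\tr(P-Q)}2\log\frac{t+\alpha+\delta}{t+\alpha}.
\end{equation}
The basic example is $\nu_0=\N(0,\alpha I+\delta Q)$ and
$\nu_1=\N(0,\alpha I+\delta P)$. Mixing both laws over pairs $(P,Q)$ with the
same difference gives non-Gaussian examples. Proposition~\ref{prop:exp}
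describes all projection pairs.

Given a subspace $V$, write $z=(x,y)\in V\oplus V^\perp$. The notation
$\mu_k=\bar\mu_k\otimes\omega$ means that the two components are independent
and that the law $\omega$ of $y$ is the same in both regimes. We write
$v\wedge w=0$ when two vectors are linearly dependent.

\begin{theorem}[Classification of scalar sufficiency]\label{thm:main}
For any two distinct Borel probability measures on $\R^r$, the following are
equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some locally Lipschitz score is sufficient at every $t\in\mathcal I$.
\item $\nabla L_s\wedge\nabla L_t=0$ on $\R^r$ for all $s,t>0$.
\item After a common translation, the laws belong to one of four families.
\begin{enumerate}[label=\textup{\Roman*.}]
\item \emph{Linear filter.} $\mu_k=\bar\mu_k\otimes\omega$ with $\dim V=1$.
Put $T=x$.
\item \emph{Energy.} $\mu_k=\bar\mu_k\otimes\omega$, and each $\bar\mu_k$ is
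invariant under the orthogonal group of $V$. Put $T=|x|^2$.
\item \emph{Weighted energy.} $\mu_k=\bar\mu_k\otimes\omega$, and $\bar\mu_k$
has density
\[
 \Bigl(1-\theta_k+\theta_k\frac{x^\top Mx}{\alpha\tr M}\Bigr)\gamma_\alpha(x),
\]
where $M\succ0$ on $V$, $\alpha>0$ and $\theta_k\in[0,1]$. Put $T=x^\top Mx$.
\item \emph{Energy contrast.} $\mu_k=(1-\theta_k)\nu_0+\theta_k\nu_1$ for a
projection pair and $\theta_k\in[0,1]$. Put $T=|Pz|^2-|Qz|^2$.
\end{enumerate}
\end{enumerate}
In each family $T$ is sufficient at every $t>0$, and any score $S$ as in
\textup{(a)} satisfies $\nabla S\wedge\nabla T=0$ almost everywhere. The
three conditions also hold whenever some Borel score is optimal at every
$t\in\mathcal I$.
\end{theorem}

The proof is completed in Section~\ref{sec:completion}. The families overlap,
and they do not contain every quadratic form. The scores $2z_1^2+z_2^2$ and
$z_1^2-z_2^2$ occur. No pair of distinct laws makes $2z_1^2-z_2^2$ sufficient
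on an interval, because $P-Q$ has integer trace and norm at most one.

\subsection{Notation and the likelihood equation}

On $\CC^r$ the product $z\cdot w=\sum z_iw_i$ is bilinear, $|z|$ is the
Hermitian norm, and $\nabla,\Delta$ are the holomorphic extensions of the
real operators. Put $N_f=\nabla f\cdot\nabla f$. A prime denotes the
derivative in the first argument. A subscript $t$ is never a derivative.
Coordinate polydiscs are taken relatively compact in their charts.

The integral defining $u_k$ is holomorphic on $\CC^r\times\HH$, where
$\HH=\{\operatorname{Re}t>0\}$. For real $t$ it is bounded by
$(2\pi t)^{-r/2}e^{|z|^2/2t}$. The Fourier transform of $\gamma_t$ has no
zeros, so $u_0(\cdot,t)$ and $u_1(\cdot,t)$ are linearly independent for each
$t\in\HH$. In particular $L_t$ is never constant. Both densities solve
$\partial_tu=\frac12\Delta u$, which gives
$\partial_tL_t=\frac12\Delta L_t+\nabla\log u_0\cdot\nabla L_t$. Wherever
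$L_t=F(f,t)$ for a function $f$ of $z$ alone, this reads
\begin{equation}\label{eq:basic}
 \partial_tF=\tfrac12F''N_f
 +F'\bigl(\tfrac12\Delta f+\nabla f\cdot\nabla\log u_0\bigr).
\end{equation}
The same identity holds for any quotient of two solutions of the heat
equation, with its denominator in place of $u_0$.

\section{Stationary level sets and the large-noise limit}\label{sec:levels}

\subsection{Three preliminary lemmas}

\begin{lemma}[A common score fixes the level sets]\label{lem:parallel}
If a locally Lipschitz $S$ is sufficient at $t$, then
$\nabla S\wedge\nabla L_t=0$ almost everywhere. Condition \textup{(b)} of
Theorem~\ref{thm:main} follows from \textup{(a)}. It also follows from the
existence of a Borel score that is optimal on $\mathcal I$.
\end{lemma}
\begin{proof}
We may assume $r\ge2$. The locally Lipschitz map $(S,L_t)$ sends a set of
full measure into the graph of $\Phi_t$, a null subset of $\R^2$. By the
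coarea formula its two-dimensional Jacobian vanishes almost everywhere. This
is the first claim. Under (a), $S$ is nonconstant, so $\nabla S\ne0$ on a set
of positive measure. For $s,t\in\mathcal I$ the analytic function
$\nabla L_s\wedge\nabla L_t$ vanishes almost everywhere on that set, and
hence identically.

If a Borel score is optimal at $s$ and $t$, then
\begin{equation}\label{eq:comonotone}
 (L_s(z)-L_s(\tilde z))\,(L_t(z)-L_t(\tilde z))\ge0
\end{equation}
for almost all $(z,\tilde z)$, and by continuity for all. No direction can
increase one ratio and decrease the other, so the gradients are again
dependent. In both cases, analyticity in $s$ and then in $t$ extends the
identity from $\mathcal I$ to $(0,\infty)$.
\end{proof}

The next lemma takes the place of moment assumptions. The vectors $m_t$ in it
need not stay bounded.

\begin{lemma}[Large noise supplies a center]\label{lem:large}
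Let $w$ be the noisy density of a probability law, or the geometric mean of
two such densities.
\begin{enumerate}[label=\textup{(\roman*)}]
\item As $t\to\infty$, uniformly on compact subsets of $\CC^r$,
\[
 (2\pi t)^{r/2}w\to1,\qquad t\,\nabla\log w=m_t-z+o(1),
\]
where $m_t\in\R^r$ and $m_t=o(\sqrt t)$. In particular $\nabla\log w\to0$.
\item Let $K\subset\CC^r$ be compact and nonempty. If a closed real subspace
$\mathcal V$ of $C(K;\CC^r)$ contains $\nabla\log w(\cdot,t)$ for all large
$t$, then it contains the field $z-m$ for some $m\in\R^r$.
\item Let $T$ be entire and nonconstant. If $\nabla T\cdot\nabla\log w$ is an
affine function of $T$ on $\R^r$ for each $t$, then $T-T(m)$ is a homogeneous
polynomial in $z-m$ for some $m\in\R^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) it suffices to take $w=\mu*\gamma_t$. Then
\[
 (2\pi t)^{r/2}w=e^{-z\cdot z/2t}\varphi_t(z/\sqrt t),\qquad
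 \varphi_t(\zeta)=\int e^{\zeta\cdot a/\sqrt t-|a|^2/2t}\,\mu(da).
\]
For $|\zeta|\le1$ the integrand is bounded by $e^{1/2}$ and, for each $a$,
tends to one uniformly in $\zeta$. Thus $\log\varphi_t\to0$ uniformly on the
unit ball, and its first two derivatives tend to zero on a smaller ball. Take
$m_t=\sqrt t\,\nabla\log\varphi_t(0)$.

For (ii), let $E\subset\R^r$ be the space of real constant fields in
$\mathcal V$, and let $\tilde m_t$ be the component of $m_t$ orthogonal to
$E$. Then $\mathcal V$ contains fields $\tilde m_t-z+o(1)$. If
$|\tilde m_t|\to\infty$ along a sequence, division by $|\tilde m_t|$ produces
a unit vector in $E\cap E^\perp$. So $\tilde m_t$ has a finite limit point
$m$, and $z-m\in\mathcal V$.

For (iii), apply (ii) on a closed real ball to the fields $X$ for which
$X\cdot\nabla T$ is affine in $T$. This gives
$(z-m)\cdot\nabla T=c_1T+c_0$. In the Taylor series at $m$, only the term of
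degree $c_1$ and the constant term can be nonzero.
\end{proof}

Let $\K$ be the field of quotients of entire functions on $\CC^r$ that are
bounded by $Ce^{C|z|^2}$ for some $C$. It contains the polynomials and the
functions $u_k(\cdot,t)$ for $t>0$. By Cauchy's estimates it is closed under
differentiation.

\begin{lemma}[Logarithmic derivatives grow linearly]\label{lem:log}
Let $f_1,\dots,f_l\in\K$ be nonzero. If $g$ is entire and
$|g|\le C(1+|z|+\sum_i|\nabla f_i/f_i|)^2$ almost everywhere on $\CC^r$, then
$g$ is a polynomial of degree at most two.
\end{lemma}
\begin{proof}
We claim that for nonzero $f\in\K$ the mean of $|\nabla f/f|$ over the ball
$B_R\subset\CC^r$ is $O(R)$. We may assume that $f$ is entire with the stated
bound and, after a translation, that $f(0)\ne0$. For $R\ge1$ the subharmonic
functions $\phi_R(z)=R^{-2}\log|f(Rz)|$ are uniformly bounded above on $B_3$
and below at $0$. By the submean inequality they are bounded in $L^1(B_3)$,
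so their Riesz measures have bounded mass on $B_2$. On $B_2$, write $\phi_R$
as the Newtonian potential of that measure plus a harmonic function. The
Newtonian kernel and its gradient are locally integrable. Hence the harmonic
part is bounded in $L^1(B_2)$, and the real gradient of $\phi_R$ is bounded
in $L^1(B_1)$. That gradient has length $R^{-1}|\nabla f/f|(Rz)$, which
proves the claim.

The subharmonic function $|g|^{1/2}$ therefore has mean $O(R)$ on $B_R$. The
submean inequality gives $|g(z)|=O(|z|^2)$, and Liouville's theorem applies.
\end{proof}

\subsection{Equidistant level sets}

Call a nonconstant analytic function $f$ \emph{equidistant} if
$\nabla N_f\wedge\nabla f\equiv0$. This means that $N_f$ is a function of $f$
near each regular point. The property can be tested on any open set, and it
is unchanged when $f$ is replaced by a nonconstant analytic function of $f$.
Under (b), call the pair of laws equidistant if $L_1$ is.

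We use the theorem of Levi-Civita and Segre \cite{lc,se}: if $\nabla f\ne0$
on an open subset of $\R^r$ and both $N_f$ and $\Delta f$ are functions of
$f$, then the level sets of $f$ are locally parallel hyperplanes, concentric
spheres or coaxial spherical cylinders.

\begin{proposition}[The two symmetric families]\label{prop:equi}
An equidistant pair satisfying \textup{(b)} belongs to family
\textup{I} or \textup{II}.
\end{proposition}
\begin{proof}
The case $r=1$ is trivial. Near a real regular point of $f=L_1$, write
$L_t=F(f,t)$. Since $F'(\cdot,t)\not\equiv0$, equation \eqref{eq:basic} shows
that $\frac12\Delta f+\nabla f\cdot\nabla\log u_0$ is a function of $f$ for
each $t$. Letting $t\to\infty$ shows the same for $\Delta f$. By the quoted
theorem and analyticity, after a translation
$\nabla L_t\wedge\nabla T\equiv0$, where either $T=x$ with $\dim V=1$ or
$T=|x|^2$ with $\dim V\ge2$.

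These functions have connected level sets, so $L_t$ is a function of $T$ on
all of $\R^r$. By \eqref{eq:basic}, so is $\nabla T\cdot\nabla\log u_0$.
Integration from $(0,y)$ to $(x,y)$ shows that $u_0(x,y,t)/u_0(0,y,t)$
depends only on $T$ and $t$. Thus each $u_k$ is a function of $(T,t)$ times
the common factor $u_0(0,y,t)$. Dividing Fourier transforms by that of
$\gamma_t$ transfers the factorization and the symmetry to $\mu_k$.
\end{proof}

\section{Rigidity of the remaining level sets}\label{sec:rigidity}

Throughout this section, (b) holds and the pair is not equidistant. Thus
$r\ge2$. Identity (b) extends to complex $z$ and $t$ by analytic
continuation.

\subsection{A canonical entire score}

\begin{lemma}[The limiting score]\label{lem:entire}
There are $z_0\in\R^r$, real numbers $\epsilon_t\ne0$ and an entire function
$T$, real on $\R^r$, such that
\begin{equation}\label{eq:limit}
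 \frac{L_t-L_t(z_0)}{\epsilon_t}\longrightarrow T\qquad(t\to\infty)
\end{equation}
locally uniformly on $\CC^r$. Moreover $\nabla T(z_0)\ne0$,
$\nabla T\wedge\nabla L_t=0$ for all $t$, the function $T$ is not
equidistant, and for some real constants $\lambda,c$,
\begin{equation}\label{eq:helmholtz}
 \Delta T=\lambda T+c.
\end{equation}
\end{lemma}
\begin{proof}
Put $f=L_1$ and
$\Omega=\{z\in\CC^r:u_0(z,1)\ne0,\ \nabla f\wedge\nabla N_f\ne0\}$. This is
the complement of a proper analytic set. It is therefore connected and
contains a real point $z_0$. Each point of $\Omega$ has a coordinate polydisc
$U$ whose first two coordinates are $f$ and $N_f$. For large $t$, the density
$u_0$ has no zeros on $U$, and $L_t=F(f,t)$ there. Differentiating
\eqref{eq:basic} in the second coordinate gives
\begin{equation}\label{eq:ode}
 F''=-F'\,\frac{\partial}{\partial N_f}
 \bigl(\Delta f+2\nabla f\cdot\nabla\log u_0\bigr).
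\end{equation}
This is a linear equation for $F'\not\equiv0$, so $F'$ has no zeros. By
Lemma~\ref{lem:large}, $F''/F'$ converges locally uniformly as $t\to\infty$.

Define $g_t$ by $\nabla L_t=g_t\nabla f$, and put $\epsilon_t=g_t(z_0)$. We
have shown that $\nabla g_t/g_t$ converges locally uniformly on $\Omega$.
Integrating along paths from $z_0$ gives first the convergence of
$g_t/\epsilon_t$ and then \eqref{eq:limit} on $\Omega$. Any point of $\CC^r$
is the center of a disc in a complex line whose boundary lies in $\Omega$.
For large $t$, $L_t$ is holomorphic near that disc. The maximum principle on
the disc and on its small translates extends the convergence to a
neighborhood of the point. The limit satisfies $\nabla T(z_0)=\nabla f(z_0)$
and $\nabla T\wedge\nabla L_t=0$. It is a nonconstant function of $f$ near
$z_0$, so it is not equidistant.

Near $z_0$ now write $L_t=F(T,t)$, and put $a=\partial_tF/F'$ and $b=F''/F'$.
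Equation \eqref{eq:basic} and two differentiations of $\partial_tF=aF'$ give
\begin{equation}\label{eq:ab}
 2a=bN_T+\Delta T+2\nabla T\cdot\nabla\log u_0,\qquad
 \partial_tb=a''+(ab)'.
\end{equation}
By \eqref{eq:limit}, $b\to0$ uniformly on a complex disc. Hence $a$ converges
to a holomorphic function $a_\infty$ with $2a_\infty(T)=\Delta T$, and
$\partial_tb\to a_\infty''$. Since $b$ itself converges, $a_\infty''=0$.
\end{proof}

Equation \eqref{eq:helmholtz} has many solutions, including all harmonic
polynomials. To restrict them we show that the decoder $F$ has no critical
points in the complex domain. The first step concerns $T$ itself.

\subsection{Absence of critical hypersurfaces}

\begin{lemma}[Small critical set]\label{lem:critical}
The set $\{\nabla T=0\}$ has codimension at least two in $\CC^r$.
\end{lemma}
\begin{proof}
Suppose that it contains a hypersurface. Near a generic point of that
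hypersurface, $T=\tau_0+h^j$, where $j\ge2$ and $h$ is the first coordinate
of a polydisc $U$. Put $\Gamma=\{h=0\}\cap U$. We shrink $U$ when necessary.

\emph{Step 1: two identities on $\Gamma$.}
For large $t$ write $L_t=G(h,t)$ on $U$. If $\partial$ is the derivative in
any other coordinate, \eqref{eq:basic} gives
\[
 (G''/G')\,\partial N_h=-\partial(\Delta h+2\nabla h\cdot\nabla\log u_0).
\]
The right side is holomorphic. So $N_h$ is constant on every level of $h$ at
which $G'$ vanishes. As $h$ is not equidistant, the levels on which $N_h$ is
constant are isolated, and we may assume that there is none other than
$h=0$. By \eqref{eq:limit}, $G'/\epsilon_t\to jh^{j-1}$. Hurwitz's theorem
now shows that $N_h$ is constant on $\Gamma$ and that, for large $t$,
\[
 G=G(0,t)+e_0(t)h^j+e_1(t)h^{j+1}+\cdots,\qquad e_0\ne0,\quad e_1/e_0\to0.
\]
The coefficient of $h^{j-1}$ in \eqref{eq:basic} gives, on $\Gamma$,
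\[
 \bigl[(j-1)\partial_hN_h+\Delta h\bigr]
 +\bigl[(j+1)(e_1/e_0)N_h+2\nabla h\cdot\nabla\log u_0\bigr]=0.
\]
The first bracket does not depend on $t$ and the second tends to zero, so
both vanish. Apply Lemma~\ref{lem:large}(ii) to the fields $X$ on
$\overline\Gamma$ for which $X\cdot\nabla h$ is a constant multiple of $N_h$.
It gives $m\in\R^r$ and $\rho_0\in\CC$ with
$(z-m)\cdot\nabla h=\rho_0N_h$ on $\Gamma$. Translate so that $m=0$.

\emph{Step 2: the case $N_h=0$ on $\Gamma$.}
Here $\Delta T=0$ on $\Gamma$, so $\Delta(T-\tau_0)=\lambda(T-\tau_0)$. The
radial field $z$ is tangent to $\Gamma$. By the identity theorem, $T-\tau_0$
and $\nabla T$ vanish on every complex line joining $0$ to a point of
$\Gamma$. Let $R$ be the first nonzero homogeneous Taylor term of $T-\tau_0$
at $0$. It is a real harmonic polynomial, and $R$ and $\nabla R$ both vanish
on $\Gamma$. Hence $R$ has a repeated irreducible factor $E$ over $\CC$.
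Whether or not the conjugate polynomial $\bar E$ is proportional to $E$, it
follows that $R=E\bar ER_1$ with $R_1$ real. On the real unit sphere a
homogeneous harmonic polynomial is orthogonal to all polynomials of lower
degree. Thus $0=\int RR_1=\int|E|^2R_1^2$, which is impossible.

\emph{Step 3: the case $N_h\ne0$ on $\Gamma$.}
Comparing $\Delta T=j(j-1)N_hh^{j-2}+O(h^{j-1})$ with \eqref{eq:helmholtz}
gives $j=2$. On $\Gamma$, put $\nn=\nabla h/\sqrt{N_h}$. Then
$\nn\cdot\nn=1$, the product $z\cdot\nn$ is a constant $\rho$, and
\[
 \nabla^2T=\beta\,\nn\nn^\top,\qquad\text{with the constant }\beta=2N_h\ne0.
\]
Let $B=d\nn$ be the shape operator, a symmetric map of the tangent space. The
field $X=z-\rho\nn$ is tangent, and differentiating $z\cdot\nn=\rho$ gives
$BX=0$. So $\nn$ is constant along the integral curves of $X$, which are
pieces of the lines
\[
 \Psi_s(z)=\rho\nn(z)+s\,(z-\rho\nn(z)).
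\]
Consequently $\nabla^2T(\Psi_s(z))=\beta\nn(z)\nn(z)^\top$ for $s$ near $1$.
Since $T$ is entire, this holds for all $s\in\CC$ and $z\in\Gamma$.

Suppose that $Bv=\kappa v$ for a tangent vector $v\ne0$, with $\kappa\ne0$
and $\rho\kappa\ne1$. Choose $s$ so that
$d\Psi_s(v)=(\rho\kappa+s(1-\rho\kappa))v=0$. Differentiating the last
identity along $v$ gives $v\nn^\top+\nn v^\top=0$, and applying this matrix
to $\nn$ gives $v=0$. Therefore every eigenvalue of $B$ is $0$ or $1/\rho$,
and the characteristic polynomial of $B$ is constant on $\Gamma$.

Use normal coordinates $z+d\,\nn(z)$, with $z\in\Gamma$ and $d$ a small
complex number. Then $\nabla d=\nn$, so $N_d=1$. Also
$\Delta d=\tr[B(I+dB)^{-1}]$ is a function $k(d)$ of $d$ alone. Let $\phi$
solve
\[
 \phi''+k\phi'=\lambda\phi+c,\qquad \phi(0)=\tau_0,\quad\phi'(0)=0.
\]
Both $T$ and $\phi(d)$ solve \eqref{eq:helmholtz}, with the same Cauchy data
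on the noncharacteristic hypersurface $\Gamma$. By Cauchy--Kovalevskaya
uniqueness they agree. Then $T$ is equidistant, a contradiction.
\end{proof}

\subsection{The Schwarzian derivative of the decoder}

Near any point with $\nabla T\ne0$ we can write $L_t=F(T,t)$ with $F$
meromorphic. The Schwarzian derivative
\[
 \sigma_t=\frac{F'''}{F'}-\frac32\Bigl(\frac{F''}{F'}\Bigr)^2,
\]
evaluated at $T(z)$, is a well-defined meromorphic function of $z$ on
$\{\nabla T\ne0\}$. It is unchanged by a M\"obius transformation of $F$, and
it has a pole wherever $F$ is holomorphic and $F'=0$.

\begin{lemma}[No poles]\label{lem:nopoles}
For every $t>0$, $\sigma_t$ extends to an entire function on $\CC^r$.
\end{lemma}
\begin{proof}
Take a coordinate polydisc whose first coordinate $T$ ranges over a disc
$\mathbb D$. Fixing the other coordinates in $u_1/u_0$ shows that $F(\tau,t)$
is meromorphic on $\mathbb D\times\HH$, and so is its Schwarzian. Suppose
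that the Schwarzian has a polar curve. The indeterminacy points of $F$ are
isolated, so $F$ or $1/F$ is holomorphic near a generic point of the curve.
Exchanging the regimes if necessary, assume that $F$ is. Then $F'=0$ along
the curve.

The curve is not of the form $t=\text{const}$, because no $L_t$ is constant.
Near a generic point it is therefore a graph $\tau=\psi(t)$. If $\psi$ were
constant, the polar set would contain all of $\{\psi\}\times\HH$. This is
excluded by \eqref{eq:limit} for large real $t$. So $\psi$ is nonconstant.

Put $\eta=T-\psi(t)$ and expand
\[
 F=e(t)+e_0(t)\eta^j+O(\eta^{j+1}),\qquad u_0=\eta^l\tilde u,
\]
where $j\ge2$, $l\ge0$, and neither $e_0$ nor $\tilde u$ vanishes identically
on $\{\eta=0\}$. Where $\tilde u\ne0$ we have
$\nabla T\cdot\nabla\log u_0=lN_T/\eta+O(1)$. Also
$\partial_tF=e'(t)+O(\eta^{j-1})$. The coefficient of $\eta^{j-2}$ in
\eqref{eq:basic} gives
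\[
 j\Bigl(\frac{j-1}2+l\Bigr)e_0(t)\,N_T\big|_{\eta=0}
 =\begin{cases}e'(t),&j=2,\\0,&j>2.\end{cases}
\]
So $N_T$ is constant on the local level set $\{T=\psi(t)\}$ for an open set
of $t$. These level sets fill an open subset of $\CC^r$, which makes $T$
equidistant, a contradiction.

Thus $\sigma_t$ is holomorphic on $\{\nabla T\ne0\}$. By
Lemma~\ref{lem:critical} the complement is an analytic set of codimension at
least two, and such sets are removable.
\end{proof}

\begin{lemma}[Constant Schwarzian]\label{lem:constant}
Each $\sigma_t$ is a real constant. If one of these constants is nonzero,
then $T$ is a polynomial of degree two.
\end{lemma}
\begin{proof}
Fix $v\in\CC^r$ with $\partial_vT\not\equiv0$, and write $\{g\}_v$ for the
Schwarzian of $g$ along lines of direction $v$. The chain rule reads
$\{L_t\}_v=\sigma_t(\partial_vT)^2+\{T\}_v$. Hence
\[
 (\sigma_t-\sigma_s)(\partial_vT)^2=\{L_t\}_v-\{L_s\}_v.
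\]
The left side is entire. Unless it is zero, $\{L_t\}_v$ is a quadratic
expression in logarithmic derivatives of $\partial_vL_t$ and
$\partial_v^2L_t$, which belong to $\K$. By Lemma~\ref{lem:log} the left side
is a polynomial of degree at most two. By \eqref{eq:limit}, $\sigma_s\to0$
near $z_0$ as $s\to\infty$. Passing to the limit and polarizing in $v$, we
find that all entries of $\sigma_t\nabla T\,\nabla T^\top$ are polynomials of
degree at most two.

Suppose that $\sigma_t\not\equiv0$. Divide a nonzero column of this matrix by
the greatest common divisor of its entries, and call the result $X$. The
matrix equals $gXX^\top$ with $g$ rational. The denominator of $g$ divides
every $X_i^2$, so $g$ is a polynomial, and $\deg g+2\deg X\le2$. If $X$ were
constant, $T$ would be a function of $X\cdot z$ and hence equidistant. So $X$
has degree one and $g$ is constant.

On a small open set $X=\sqrt{\sigma_t/g}\,\nabla T$. This is a gradient,
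because $\sigma_t$ is locally a function of $T$. Thus $X=\nabla R$ for a
polynomial $R$ of degree two, and locally $T=\phi(R)$. Equation
\eqref{eq:helmholtz} becomes $\phi''N_R+\phi'\Delta R=\lambda\phi+c$. Since
$\Delta R$ is constant and $R$ is not equidistant, $\phi''=0$. So $T$ has
degree two. Taking $\partial_vT$ of degree one now shows that every
$\sigma_s$ is constant. The constants are real because $T$ and $L_s$ are real
on $\R^r$.
\end{proof}

\subsection{Only two decoders remain}

\begin{proposition}[Affine or exponential decoder]\label{prop:two}
The real span of $u_0,u_1$ has a basis $v_0,v_1$, with $v_0$ the noisy
density of a probability law, such that one of the following holds on
$\R^r\times(0,\infty)$ for real analytic functions $p(t)\ne0$ and $q(t)$.
\begin{enumerate}
\item[\textup{(A)}] $v_1=(pT+q)\,v_0$.
\item[\textup{(E)}] $v_1=e^{pT+q}\,v_0$, the function $v_1$ is also the noisy
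density of a probability law, and $T$ has degree two.
\end{enumerate}
\end{proposition}
\begin{proof}
Near $z_0$ in $\R^r$, $L_t=F(T,t)$ with $F$ real analytic for all $t>0$.
Since the Schwarzian has no poles, $F'\ne0$, and \eqref{eq:ab} holds for all
$t>0$. Differentiating $\sigma_t=b'-b^2/2$ in $t$, and using that $\sigma_t$
is constant in the first argument, gives
\[
 a'''+2\sigma_ta'=\partial_t\sigma_t.
\]
So $a(\cdot,t)$ extends to an entire function. If all $\sigma_t$ vanish, it
is a polynomial of degree at most two.

We claim that $a(\cdot,t)$ is affine. By Lemma~\ref{lem:constant}, $T$ is a
polynomial or a M\"obius transform of $L_t$, so $T\in\K$. Hence
$W=u_0^2\,\partial_vL_t/\partial_vT$ belongs to $\K$, for any $v$ with
$\partial_vT\not\equiv0$. Near $z_0$ it equals $u_0^2F'$, so the first
identity in \eqref{eq:ab} continues to $\CC^r$ as
\begin{equation}\label{eq:wronskian}
 2a(T,t)=\lambda T+c+\nabla T\cdot\nabla W/W.
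\end{equation}
If $T$ has degree two, Lemma~\ref{lem:log} shows that $a(T,t)$ has degree at
most two in $z$, and the claim follows. Otherwise all $\sigma_t$ vanish.
Suppose that $a(\cdot,t)$ has degree exactly two. Dividing
\eqref{eq:wronskian} by $T$ where $|T|\ge1$ gives
\[
 |T|\le C\bigl(1+|\nabla T/T|\,|\nabla W/W|\bigr).
\]
By Lemma~\ref{lem:log}, $T$ has degree at most two, and hence degree one.
This is impossible because affine functions are equidistant.

Write $a=a_1(t)\tau+a_0(t)$. Let $p'=a_1p$ and $q'=a_0p$, with $p(1)=1$ and
$q(1)=0$. The transport equation $\partial_tF=aF'$ gives
$F(\tau,t)=F(p(t)\tau+q(t),1)$ near $(T(z_0),1)$. A real function with
constant Schwarzian is a real M\"obius transform of $\chi(\tau)=\tau$,
$e^{\beta\tau}$ or $\tan\beta\tau$, with $\beta\ne0$. In the last two cases
$\sigma_1\ne0$, so $T$ has degree two. Inverting the M\"obius map gives a
basis of the span with $v_1=\chi(pT+q)v_0$. After clearing the cosine in the
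third case, this identity extends to $\R^r\times(0,\infty)$ by analyticity.

In the third case $T$ is unbounded on $\R^r$. The nowhere vanishing vector
$(v_0,v_1)$ then meets every line through the origin, so the linear
combination $u_0$ has a real zero. This is impossible. In the first two cases
$u_0$ is the product of $v_0$ and a continuous function, so $v_0$ has no real
zeros. Scale it to be positive. It is the noisy density of a finite signed
measure, and that measure is positive because it is the weak limit of
$v_0(\cdot,t)$ as $t\downarrow0$. Normalize its mass. In the exponential case
do the same for $v_1$, and absorb all constants into $p$ and $q$.
\end{proof}

\section{The laws behind the two decoders}\label{sec:laws}

\subsection{Weighted energies}

\begin{proposition}[The affine decoder]\label{prop:affine}
In case \textup{(A)} of Proposition~\ref{prop:two}, the pair belongs to
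family \textup{III}.
\end{proposition}
\begin{proof}
Apply \eqref{eq:basic} to $v_1/v_0$. With \eqref{eq:helmholtz} it shows that
$\nabla T\cdot\nabla\log v_0$ is affine in $T$. By
Lemma~\ref{lem:large}(iii) we may assume that $T$ is a homogeneous
polynomial. Each $u_k/v_0$ is a positive affine function of $T$, and one of
them is nonconstant. So $T$ is bounded on one side, and by homogeneity we may
assume $T\ge0$. Comparing degrees in \eqref{eq:helmholtz} shows that
$\Delta T$ is constant, and the constant is nonzero by Liouville's theorem.
Hence $T=x^\top Mx$, with $M\succ0$ on a subspace $V$.

Evaluation at $x=0$ shows that $Mx\cdot\nabla_x\log v_0=-s(t)\,x^\top Mx$ for
some $s(t)$. Thus $\log v_0+s(t)|x|^2/2$ is constant along the flow of the
field $Mx$, whose backward orbits tend to $(0,y)$. It follows that
$v_0=e^{-s(t)|x|^2/2}v_0(0,y,t)$. By Fourier transformation, $v_0$ is the
noisy density of $\N(0,\alpha I)\otimes\omega$ for some $\alpha\ge0$ and some
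law $\omega$.

Put $\mathcal D=\sum M_{ij}\partial_{x_i}\partial_{x_j}$. Then
\begin{equation}\label{eq:weighted}
 (1+\beta\mathcal D)v_0
 =\Bigl[1+\beta\Bigl(\frac{x^\top Mx}{(t+\alpha)^2}
   -\frac{\tr M}{t+\alpha}\Bigr)\Bigr]v_0.
\end{equation}
At $t=1$, every function of unit integral that is $v_0$ times an affine
function of $T$ has this form. So $u_k=(1+\beta_k\mathcal D)v_0$ at $t=1$,
and by Fourier transformation at every $t>0$. Positivity for large $x$ gives
$\beta_k\ge0$. Positivity at $x=0$ as $t\downarrow0$ gives
$\beta_k\tr M\le\alpha$. Since $\beta_0\ne\beta_1$, we have $\alpha>0$. Take
$\theta_k=\beta_k\tr M/\alpha$ and let $t\downarrow0$.
\end{proof}

\subsection{Energy contrasts}

The next result does not use the standing assumptions of
Section~\ref{sec:rigidity}. For a symmetric matrix $M$ with range $V$ and a
real number $\kappa\ne0$, let $n_\kappa$ be the dimension of
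$\ker(M-\kappa I)$. Let $\zeta_\kappa$ be the component of $\zeta\in V$ in
that space, and $\Delta_\kappa$ the Laplacian in $\zeta_\kappa$. All three
are zero if $\kappa$ is not an eigenvalue. Put $n=\dim V$.

\begin{proposition}[The exponential decoder]\label{prop:exp}
Let $v_0,v_1$ be the noisy densities of distinct probability laws. Suppose
that $\ell=\log(v_1/v_0)=p(t)T+q(t)$ for all $t>0$, with $T$ a polynomial of
degree two. Then, after a translation, the laws form a projection pair.

Moreover, put $M=\delta(P-Q)$ and $D(t)=(t+\alpha)(t+\alpha+\delta)$, and let
$\ell$ be the right side of \eqref{eq:pair}. The noisy densities of the
projection pairs with these parameters are exactly $v_1=we^{\ell/2}$ and
$v_0=we^{-\ell/2}$ with
\begin{equation}\label{eq:w}
 w=D^{-n/4}\exp\Bigl(-\frac{D'}{4D}|x|^2\Bigr)\,H\bigl(x/\sqrt D,y,t\bigr),
\end{equation}
where $H(\zeta,y,t)$ is smooth and positive,
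$\int H(0,y,t)\,dy=(2\pi)^{-n/2}$, and
\begin{equation}\label{eq:H}
 M\zeta\cdot\nabla_\zeta H=0,\qquad \partial_tH=\tfrac12\Delta_yH,\qquad
 \Delta_\kappa H=\tfrac14(\delta^2-\kappa^2)|\zeta_{-\kappa}|^2H
 \quad(\kappa\ne0).
\end{equation}
\end{proposition}
\begin{proof}
The functions $p,q$ are analytic and $p$ has no zeros. We may take $p>0$. Put
$w=\sqrt{v_0v_1}$. The heat equations for $we^{\pm\ell/2}$ are together
equivalent to
\begin{equation}\label{eq:madelung}
 \nabla\ell\cdot\nabla\log w=\partial_t\ell-\tfrac12\Delta\ell,\qquad
 \partial_tw=\tfrac12\Delta w+\tfrac18|\nabla\ell|^2w.
\end{equation}
By the first equation and Lemma~\ref{lem:large}(iii), we may assume that
$T=\frac12z^\top Mz$ for a symmetric $M\ne0$. Put $D=1/p$. Evaluation at
$z=0$ gives $q'=\tr M/(2D)$. Lemma~\ref{lem:large}(i) gives $q\to0$. It also
shows that $t\nabla\ell=tMz/D$ differs by $o(1)$ from a field that is
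constant in $z$. Hence $D/t\to\infty$.

Define $H$ by \eqref{eq:w}, and put $C(t)=D'^2-2DD''$. Substitution turns
\eqref{eq:madelung} into $M\zeta\cdot\nabla_\zeta H=0$ and
\begin{equation}\label{eq:reduced}
 2D\bigl(\partial_tH-\tfrac12\Delta_yH\bigr)
 =\sum_{\kappa\ne0}
 \Bigl[\Delta_\kappa H-\tfrac14(C-\kappa^2)|\zeta_{-\kappa}|^2H\Bigr].
\end{equation}
The first equation says that $H$ is invariant under
$\zeta\mapsto e^{sM}\zeta$. This map leaves the left side of
\eqref{eq:reduced} unchanged and multiplies the term of index $\kappa$ by
$e^{-2\kappa s}$. Distinct exponentials are linearly independent, so the left
side and each term on the right vanish separately.

Apply $\partial_t-\frac12\Delta_y$ to a term for which $-\kappa$ is an
eigenvalue. This gives $0=C'=-2DD'''$. As $D/t\to\infty$, the function $D$ is
a polynomial of degree exactly two, with discriminant $C$. Rescale $T$ so
that $D$ is monic.

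Computing $\Delta_\kappa\Delta_{-\kappa}H$ at $\zeta=0$ in both orders gives
\begin{equation}\label{eq:mult}
 (C-\kappa^2)(n_\kappa-n_{-\kappa})=0.
\end{equation}
Suppose that an eigenvalue has $\kappa^2>C$. Then $-\kappa$ is an eigenvalue
too. For fixed $\zeta_{-\kappa}\ne0$, $H$ is a positive solution of
$\Delta_\kappa H=-k^2H$ on a whole Euclidean space, with $k>0$. This is
impossible, since its spherical means would be given by a Bessel function
that changes sign. Therefore $C=\delta^2$ with $\delta\ge\|M\|>0$. Since $D$
has no positive root, $D=(t+\alpha)(t+\alpha+\delta)$ with $\alpha\ge0$.

By \eqref{eq:mult}, the nonzero eigenvalues of $M/\delta$ other than $\pm1$
come in pairs $\pm\cos2\phi$. Choose an orthonormal eigenbasis, and let
$e_\pm$ be the vectors of one pair. On their span let $P$ project onto
$e_+\cos\phi+e_-\sin\phi$, and let $Q$ project onto
$e_+\sin\phi+e_-\cos\phi$. Add the eigenspace of $1$ to the range of $P$ and
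that of $-1$ to the range of $Q$. Then $M=\delta(P-Q)$. The conditions
$q'=\tr M/(2D)$ and $q\to0$ identify $q$ with the constant term in
\eqref{eq:pair}. This proves the first assertion and the necessity of
\eqref{eq:H}.

Conversely, \eqref{eq:H} gives \eqref{eq:madelung}, so $v_0$ and $v_1$ are
positive solutions of the heat equation. By Widder's theorem \cite{wi,ar}, a
positive solution $v$ on $\R^d\times(0,\infty)$ is the heat flow of a
positive measure. By monotone convergence, that measure has mass
$\lim_{t\to\infty}(2\pi t)^{d/2}v(0,t)$. Apply this to $v_k$ and to
$H(0,\cdot,\cdot)$. The measure behind each $v_k$ has mass
$(2\pi)^{n/2}\int H(0,y,t)\,dy$, which gives the normalization in both
directions.
\end{proof}

\subsection{Completion of the classification}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:parallel} gives (a)$\Rightarrow$(b) and the assertion about
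optimal scores.

Assume (b). An equidistant pair belongs to family I or II by
Proposition~\ref{prop:equi}. For any other pair, Proposition~\ref{prop:two}
applies. Case (A) gives family III by Proposition~\ref{prop:affine}. In case
(E), Proposition~\ref{prop:exp} gives a projection pair with
$u_k=(1-\theta_k)v_0+\theta_kv_1$ for real $\theta_k$. If $P-Q$ were
semidefinite, \eqref{eq:mult} would make it plus or minus a projection, and
$T$ would be equidistant. So $v_1/v_0$ takes every positive value. Positivity
of $u_k$ forces $\theta_k\in[0,1]$, and the pair belongs to family IV.

Assume (c). In families I and II the common factor cancels from $L_t$, and
Gaussian smoothing preserves rotational symmetry. In families III and IV use
\eqref{eq:weighted} and \eqref{eq:pair}. In each case $L_t$ is a function of
the polynomial $T$ for all $t>0$, which gives (a). Finally, by
Lemma~\ref{lem:parallel}, both $\nabla S$ and $\nabla T$ are almost
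everywhere multiples of $\nabla L_t\ne0$, for $t\in\mathcal I$.
\end{proof}

\part{Applications}\label{part:applications}

\section{When calibration is exact}\label{sec:calibration}

\subsection{Fixed features and quality-dependent temperatures}

\begin{theorem}[Linear decoders]\label{thm:temperature}
Let $\phi_1,\dots,\phi_l$ be Borel functions on $\R^r$. Suppose that, for
each $t$ in an open interval, $\log L_t$ is almost everywhere a linear
combination of $1,\phi_1,\dots,\phi_l$. Then $\log L_t$ is a polynomial of
degree at most two for every $t>0$.

Such a representation exists with $l=1$ if and only if, after a translation,
one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The pair belongs to family \textup{I}, and $\bar\mu_0,\bar\mu_1$ are
Gaussian with a common variance $\alpha\ge0$.
\item $(\mu_0,\mu_1)$ is a projection pair.
\end{enumerate}
The temperature, that is, the reciprocal of the coefficient of $\phi_1$, is
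proportional to $t+\alpha$ in the first case and to
$(t+\alpha)(t+\alpha+\delta)$ in the second.
\end{theorem}
\begin{proof}
The functions $\log L_t$, for $t$ in the interval, span a finite-dimensional
space of continuous functions. Choose a basis $\log L_{t_i}$ and write
$\log L_t=\sum_ic_i(t)\log L_{t_i}$. Each $c_i(t)$ is a fixed linear
combination of point values of $\log L_t$. So the coefficients and the
identity extend analytically to all $t>0$, and
\[
 \nabla L_t/L_t=\sum_ic_i(t)\,\nabla L_{t_i}/L_{t_i}\qquad\text{on }\CC^r.
\]
Taking residues shows that the order of $L_t$ along any irreducible
hypersurface is continuous in $t$. This order is an integer, and it is zero
for large $t$ by Lemma~\ref{lem:large}. Hence every $L_t$ is entire and has
no zeros. Lemma~\ref{lem:log}, applied to $(\partial_vL_t/L_t)^2$, shows that
$\nabla\log L_t$ is affine.

If $l=1$, then $\log L_t=p(t)T+q(t)$ for all $t>0$, with $T$ of degree one or
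two. Degree two gives (ii) by Proposition~\ref{prop:exp}. If $T=x$ with
$\dim V=1$, equation \eqref{eq:basic} reads
$p'x+q'=p^2/2+p\,\partial_x\log u_0$. So $u_0$ is a Gaussian density in $x$
times a function of $y$. Multiplication by $e^{px+q}$ changes only the mean
of that Gaussian, which gives (i). The converses and the temperatures follow
from the Gaussian density formula and from \eqref{eq:pair}.
\end{proof}

The binary example of \cite[Proposition 7.1]{ho} has unit variances and
correlations $\pm\rho$. It is the projection pair with $\alpha=1-\rho$ and
$\delta=2\rho$ in which $P$ and $Q$ project onto the two diagonals of the
plane. Its temperature is proportional to $(1+t)^2-\rho^2$.
Theorem~\ref{thm:temperature} shows that every exact temperature for a
nonlinear logit has this quadratic form, whatever the laws.

\subsection{More than two regimes}

For several regimes, a score is sufficient at $t$ if every ratio $u_k/u_0$ is
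almost everywhere a Borel function of it. If the laws span a space of
dimension two, Theorem~\ref{thm:main} applies to any two distinct ones.
Otherwise the exceptional families disappear.

\begin{corollary}[Three independent laws]\label{cor:three}
Suppose that $\mu_0,\dots,\mu_{K-1}$ include three linearly independent laws.
A locally Lipschitz score that is sufficient on $\mathcal I$ exists if and
only if all the laws have the form \textup{I}, or all have the form
\textup{II}, with a common translation, subspace and factor $\omega$.
\end{corollary}
\begin{proof}
These forms have the sufficient scores $x$ and $|x|^2$. Conversely, let
$\mu_0,\mu_1,\mu_2$ be independent, and put $f=u_1/u_0$ at $t=1$. The proof
of Lemma~\ref{lem:parallel} shows that $\nabla(u_k/u_0)\wedge\nabla f=0$ for
all $k$ and $t$. Write $u_k/u_0=F_k(f,t)$ locally.

Suppose that $f$ is not equidistant, and take $t$ large. By \eqref{eq:ode},
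$F_k''/F_k'$ is the same for $k=1,2$. By \eqref{eq:basic}, so is
$\partial_tF_k/F_k'$. The first fact gives $F_2=c_1(t)F_1+c_0(t)$, and the
second gives $c_1'F_1+c_0'=0$. So $c_0$ and $c_1$ are constant, which
contradicts independence. Thus $f$ is equidistant, and the proof of
Proposition~\ref{prop:equi} applies to all regimes at once.
\end{proof}

\section{Ranking and detection across noise levels}\label{sec:ranking}

\subsection{A uniform gap outside the four families}

Let $\mathrm{AUC}_t(S)$ be the probability that $S$ ranks an observation from
regime $1$ above an independent one from regime $0$, with ties counted as one
half. Its regret is
$\mathcal R_t(S)=\mathrm{AUC}_t(L_t)-\mathrm{AUC}_t(S)$.

\begin{corollary}[Loss over all measurable scores]\label{cor:gap}
Suppose that the pair belongs to none of the four families, and fix $s>0$.
For all $t$ outside a set with no accumulation point in $(0,\infty)$,
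\[
 \inf_{S\ \mathrm{Borel}}\{\mathcal R_s(S)+\mathcal R_t(S)\}>0.
\]
\end{corollary}
\begin{proof}
If the values of $t$ with $\nabla L_t\wedge\nabla L_s\equiv0$ had an
accumulation point, analyticity would give (b). Take any other $t$, and put
$\Lambda_t(z,\tilde z)=u_1(z,t)u_0(\tilde z,t)-u_0(z,t)u_1(\tilde z,t)$. At
some point there is a direction that increases $L_s$ and decreases $L_t$. So
the open set $E=\{\Lambda_s\Lambda_t<0\}$ is nonempty. Symmetrization gives
\[
 \mathcal R_t(S)=\frac14\iint
 \bigl(|\Lambda_t|-\sgn(S(z)-S(\tilde z))\,\Lambda_t\bigr)\,dz\,d\tilde z.
\]
Adding the formulas for $s$ and $t$ bounds the sum of the regrets below by
$\frac12\iint_E\min(|\Lambda_s|,|\Lambda_t|)>0$.
\end{proof}

\subsection{A signal against pure noise}

\begin{corollary}[Detectors that are optimal at every signal-to-noise ratio]
\label{cor:detection}
Let $\mu_0$ be the point mass at the origin. A Borel score that is optimal on
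$\mathcal I$ exists if and only if $\mu_1$ is carried by a half-line
$\{se:s\ge0\}$, or is carried by a subspace $V$ and is invariant under its
orthogonal group. The matched filter $e\cdot z$, respectively the energy
$|x|^2$, is then optimal at every $t>0$.
\end{corollary}
\begin{proof}
Here $L_t(z)=\int e^{(a\cdot z-|a|^2/2)/t}\mu_1(da)$ is convex. It is
nondecreasing in $e\cdot z$ in the first case and in $|x|$ in the second.

Conversely, apply Theorem~\ref{thm:main}. Family III contains no point mass.
In family IV one of $\nu_0,\nu_1$ equals $\mu_0$, say $\nu_0$. Their log
ratio satisfies
$\partial_t\ell=\frac12\Delta\ell+\frac12|\nabla\ell|^2-z\cdot\nabla\ell/t$.
The quadratic terms show that $(P-Q)^2$ is a multiple of $P-Q$, so the pair
is equidistant. We are therefore in family I or II. Family II gives the
second alternative. In family I, $\mu_1$ is carried by a line through the
origin. It remains to show that $\mu_1$ is symmetric if it charges both open
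half-lines.

In that case $L_t(x)$ is strictly convex and tends to infinity at both ends.
By \eqref{eq:comonotone}, the functions $L_t$ with $t\in\mathcal I$ have the
same minimizer $x_0$ and the same pairs of points with equal values. The
partner of $x_0+h$ is $x_0-h-h^2L_t'''(x_0)/(3L_t''(x_0))+O(h^3)$. So
$L_t'''(x_0)/L_t''(x_0)$ is constant on $\mathcal I$. Now
\[
 L_t'(x)=t^{-1}e^{x^2/2t}g(x,t),\qquad
 g(x,t)=\int a\,e^{-(x-a)^2/2t}\mu_1(da),
\]
and $g(x_0,t)=0$ on $\mathcal I$, hence for all $t$. By uniqueness of the
Laplace transform, the signed measure $a\,\mu_1(da)$ is odd about $x_0$. So
is $g(\cdot,t)$, which gives $L_t'''(x_0)/L_t''(x_0)=2x_0/t$. Therefore
$x_0=0$, and $\mu_1$ is symmetric.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The role of the hypotheses}

Some restriction on the score or on the decoder is necessary. There are
continuous functions $\R^r\to\R$ that are injective outside a null set
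\cite{de}, and such a function is sufficient for every pair at every noise
level. Theorem~\ref{thm:main} excludes this coding in either of two ways:
local Lipschitz continuity of the score, or monotonicity of the decoder. The
first covers polynomials, smooth kernel expansions and networks with
Lipschitz activations.

The set $\mathcal I$ cannot be replaced by two noise levels. For centered
Gaussian laws with covariances $\operatorname{diag}(1,2)$ and
$\operatorname{diag}(8,3)$, the quadratic part of $2\log L_t$ is
\[
 \frac{7z_1^2}{(t+1)(t+8)}+\frac{z_2^2}{(t+2)(t+3)}.
\]
This is a multiple of $14z_1^2+3z_2^2$ at $t=1$ and $t=2$, but not at $t=3$.

\subsection{Scope and research directions}

The results concern population laws, real-valued scores and Gaussian noise of
a fixed shape. We do not know whether some fixed finite number of noise
levels already forces the four families. The gap in Corollary~\ref{cor:gap}
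depends on the pair, and we do not prove that a small gap places the laws
near one of the families. Statistics with several components and a nonlinear
decoder need a different argument, since the Schwarzian derivative uses the
fact that the score is one-dimensional.

\section{Conclusion}

One score can serve a whole range of noise levels only for the four families
of Theorem~\ref{thm:main}. Whenever a locally Lipschitz score does so, a
linear filter or a weighted sum of mode energies does so too, with no
Gaussian assumption on the regimes. For every other pair of laws, no
recalibration of such a score gives the exact posterior throughout the range.

\end{document}
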